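\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}

\title{Cellular binary trees and monotone densities:\\
a short proof of the rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}\enskip
Build a histogram on $[0,1]$ from $n$ i.i.d.\ points by halving an interval
whenever the numbers $N_1,N_2$ of points in its left and right halves satisfy
$N_1-N_2>\gamma\sqrt{N_1+N_2}$. Devroye and Hamdan showed that for $\gamma>1$,
the expected $L_1$ error is $O(B^{2/3}/n^{1/3})$ over all non-increasing
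densities bounded by $B$. This note gives a short proof, based on first and
second moments, of the stronger bound $(8\gamma+24)(B/n)^{1/3}$, valid for every
$n$. Applying this bound to sub-trees, we also find that the estimate attains the
minimax order $(\log(1+B)/n)^{1/3}$.

\smallskip
\noindent{\bf MSC2020 subject classification.} Primary 62G07; secondary 60C05,
62C20.

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from an unknown non-increasing
density $f$ on $[0,1]$. A partition of $[0,1]$ into intervals defines the
histogram
\[
  f_n(x)=\frac{N(C)}{n\lambda(C)},\quad x\in C,
\]
in which $N(C)$ counts the observations in the interval $C$ and $\lambda(C)$ is
its length. Devroye and Hamdan (2022 \cite{DH}) obtain the partition by repeated
halving, each decision being based on the counts in the two halves alone. Such a
rule is called cellular (Biau and Devroye, 2013 \cite{BD}): it has access to
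neither $n$ nor the depth of the interval. A two-sided version of the rule was
proposed earlier for discrete densities by Devroye and Reddad (2019 \cite{DR}),
who analyzed the idealized tree in which counts are replaced by their means.

Write $\M_B$ for the class of non-increasing densities on $[0,1]$ with
$f(0)\le B$; necessarily $B\ge1$. The main theorem of \cite{DH} states that for a
fixed threshold parameter $\gamma>1$ and all large $n$,
\begin{equation}\label{eq:DH}
  \sup_{f\in\M_B}\E\bigg\{\int_0^1|f_n-f|\bigg\}\le\beta\,\frac{B^{2/3}}{n^{1/3}},
\end{equation}
where $\beta$ depends on $\gamma$ only. The proof in \cite{DH}, the only one we
know of, rests on eight lemmas. It labels the dyadic intervals as balanced or
unbalanced, counts the unbalanced ones by induction, and bounds the number of
intervals with $j$ balanced ancestors by a switching argument. Two conditional
binomial tail estimates then control the probabilities of stopping too early and
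too late.

None of these steps is needed here. We cut the tree at a fixed level. Above the
cut, the stopping rule itself bounds the error on a leaf, and the bound is small
enough to be summed over \emph{all} intervals, so we never ask where the leaves
are. Below the cut, we do not compare the histogram with $f$ at all, and only
measure how far it moves. A split moves it by exactly $(N_1-N_2)/n$ in $L_1$. This
is the statistic tested by the rule, and it therefore also bounds the noise in the
two children. As a result, the expected movement contracts by a factor $1/\sqrt2$
per level, up to a summable term.

Some ingredients are borrowed. Both \cite{DR} and \cite{DH} bound the bias on an
interval by the difference between the masses of its halves, and sum these
differences along a truncation level. We reprove both facts in a few lines. The
idea that the bottom of the tree behaves like a subcritical branching process is
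from \cite{DH}. Our levelwise movements are the levels of a Haar expansion, and
treating coarse and fine levels separately is standard in wavelet thresholding
(Donoho, Johnstone, Kerkyacharian and Picard, 1996 \cite{DJKP}).

The results are stated in section \ref{sec:results}. Sections \ref{sec:tree} and
\ref{sec:proof} contain the entire proof of \eqref{eq:DH}. The appendices treat
two extensions, to the optimal dependence on $B$ and to small $\gamma$, and play
no role in that proof.

\section{The estimate and its rate of convergence}\label{sec:results}

A \emph{cell} of level $\ell\ge0$ is an interval $[(i-1)/2^\ell,i/2^\ell)$ with
$1\le i\le2^\ell$. Its left and right halves are $C_1$ and $C_2$. Starting from
$[0,1)$, we apply the rule
\[
  \text{split $C$ if and only if}\quad N(C_1)-N(C_2)>\gamma\sqrt{N(C)}
\]
recursively. This produces a binary tree $T_n$, and $f_n$ is the histogram on its
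leaves. For $\gamma\ge1$, a cell needs at least two points to be split, so $T_n$
is almost surely finite.

\begin{thm}\label{thm:main}
Let $\gamma\ge1$ and $\beta=8\gamma+24$. For all $B\ge1$ and $n\ge1$,
\[
  \sup_{f\in\M_B}\E\bigg\{\int_0^1|f_n-f|\bigg\}\le\beta\bigg(\frac Bn\bigg)^{1/3}.
\]
\end{thm}

Since $B\ge1$, this implies \eqref{eq:DH}. Because the rule is cellular, Theorem
\ref{thm:main} can also be applied to sub-trees. This gives the following
improvement, proved in Appendix A1.

\begin{thm}\label{thm:log}
Under the same assumptions,
\[
  \sup_{f\in\M_B}\E\bigg\{\int_0^1|f_n-f|\bigg\}
  \le3\beta\bigg(\frac{\log_2(1+B)}{n}\bigg)^{1/3}.
\]
\end{thm}

This is the order of the minimax risk over $\M_B$ once $B$ and $n/\log(1+B)$
exceed suitable absolute constants (Birg\'e, 1987 \cite{B1,B2}).

\begin{rem}\label{rem:small}
Both theorems remain true for $0<\gamma<1$, with $\beta=8\gamma+16+8/\gamma$. See
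Appendix A2.
\end{rem}

\section{The dyadic cells}\label{sec:tree}

\subsection{Notation and setup}

Fix $f\in\M_B$. Let $\A_\ell$ be the set of all $2^\ell$ cells of level $\ell$,
whether or not they belong to $T_n$. For every cell $C$, put
\[
  p(C)=\int_Cf,\qquad \Delta(C)=p(C_1)-p(C_2)\ge0,\qquad D(C)=N(C_1)-N(C_2).
\]
We drop the argument $C$ when it is clear. Both $N$ and $D$ are sums of $n$
i.i.d.\ terms with second moment $p$, and their means are $np$ and $n\Delta$. By
the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:moments}
  \E|N-np|\le\sqrt{np},\qquad \E|D-n\Delta|\le\sqrt{np},\qquad \E\sqrt N\le\sqrt{np}.
\end{equation}

\subsection{Preliminary lemmas}

\begin{lem}\label{lem:level}
For every $\ell\ge0$,
\[
  \sum_{C\in\A_\ell}\sqrt{p(C)}\le2^{\ell/2}
  \qquad\text{and}\qquad
  \sum_{C\in\A_\ell}\Delta(C)\le\frac{B}{2^{\ell+1}}.
\]
\end{lem}

\begin{proof}
The first bound is the Cauchy--Schwarz inequality. The second sum is the
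alternating sum of the non-increasing masses of the cells of level $\ell+1$. It is
thus at most the first of these masses.
\end{proof}

\begin{lem}\label{lem:cell}
For every cell $C$,
\[
  \int_C\bigg|f-\frac{N}{n\lambda}\bigg|\le2\Delta+\bigg|\frac Nn-p\bigg|.
\]
\end{lem}

\begin{proof}
Let $c$ be the value of $f$ at the midpoint of $C$. Since $f\ge c$ on $C_1$ and
$f\le c$ on $C_2$, we have $\int_C|f-c|=\Delta$, and hence
$|c\lambda-p|\le\Delta$. The integral in the statement is at most
$\Delta+|c\lambda-N/n|\le2\Delta+|p-N/n|$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $g_\ell$ be the histogram obtained when splitting is halted at level $\ell$.
Its bins are the leaves of $T_n$ of level less than $\ell$ and the nodes of $T_n$
of level $\ell$. Since $g_\ell=f_n$ for all large $\ell$, we have for any integer
$k\ge0$,
\[
  \E\bigg\{\int_0^1|f_n-f|\bigg\}
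  \le\underbrace{\E\bigg\{\int_0^1|g_k-f|\bigg\}}_{\mbox{(I)}}
  +\underbrace{\sum_{\ell\ge k}\E\bigg\{\int_0^1|g_{\ell+1}-g_\ell|\bigg\}}_{\mbox{(II)}}.
\]
In both terms we will use that $\sum_{j\ge0}2^{-j/2}=1/(1-1/\sqrt2)<4$.

\subsection{Upper bound for (I)}

\begin{prop}\label{prop:I}
For every $\gamma>0$,
\[
  \mathrm{(I)}\le(8\gamma+12)\sqrt{\frac{2^k}{n}}+\frac{B}{2^k}.
\]
\end{prop}

\begin{proof}
For every cell $C$, set
\[
  Z(C)=\frac1n\Big(|N-np|+2|D-n\Delta|+2\gamma\sqrt N\Big).
\]
A leaf of $T_n$ satisfies $D\le\gamma\sqrt N$, so that
$n\Delta\le|D-n\Delta|+\gamma\sqrt N$. By Lemma \ref{lem:cell}, the error on a leaf
$C$ is therefore at most $Z(C)$. By the same lemma, the error of $g_k$ on a bin $C$
of level $k$ is at most $Z(C)+2\Delta(C)$. All terms being non-negative, we may sum
over all cells instead of over the bins:
\[
  \int_0^1|g_k-f|\le\sum_{\ell=0}^k\sum_{C\in\A_\ell}Z(C)+2\sum_{C\in\A_k}\Delta(C).
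\]
Now $\E Z(C)\le(2\gamma+3)\sqrt{p(C)/n}$ by \eqref{eq:moments}, and Lemma
\ref{lem:level} gives
\[
  \mathrm{(I)}\le\frac{2\gamma+3}{\sqrt n}\sum_{\ell=0}^k2^{\ell/2}+\frac{B}{2^k}
  \le(8\gamma+12)\sqrt{\frac{2^k}{n}}+\frac{B}{2^k}.\qedhere
\]
\end{proof}

\subsection{Upper bound for (II)}

\begin{prop}\label{prop:II}
For every $\gamma\ge1$,
\[
  \mathrm{(II)}\le2\sqrt{\frac{2^k}{n}}+\frac{4B}{2^k}.
\]
\end{prop}

\begin{proof}
Let $\I_\ell$ be the set of internal nodes of $T_n$ of level $\ell$, and define
\[
  u_\ell=\frac1n\,\E\bigg\{\sum_{C\in T_n\cap\A_\ell}\sqrt{N(C)}\bigg\},
  \qquad
  v_\ell=\frac1n\,\E\bigg\{\sum_{C\in\I_\ell}D(C)\bigg\}.
\]
Splitting $C$ raises the histogram by $D/(n\lambda)$ on $C_1$ and lowers it by the
same amount on $C_2$, a change of $D/n$ in $L_1$. Hence
$\mathrm{(II)}=\sum_{\ell\ge k}v_\ell$. We bound each of the two sequences in terms
of the other.

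The nodes of level $\ell+1$ are the halves of the nodes in $\I_\ell$. For
$C\in\I_\ell$, concavity and the splitting rule give
\[
  \sqrt{N(C_1)}+\sqrt{N(C_2)}\le\sqrt{2N(C)}\le\sqrt2\,D(C),
\]
and so
\begin{equation}\label{eq:u}
  u_{\ell+1}\le\sqrt2\,v_\ell.
\end{equation}

Next, let $\F_\ell$ be the $\sigma$-algebra generated by the counts of all cells of
level at most $\ell$, and fix $C\in\A_\ell$. The event $\{C\in T_n\}$ depends only
on the decisions taken at levels less than $\ell$, so it belongs to $\F_\ell$. Given
$\F_\ell$, the variable $D$ is a sum of $N$ independent signs. Its conditional mean
is $\mu=N\Delta/p\ge0$ (put $\mu=0$ if $p=0$), and its conditional variance is at
most $N$. Write $x_+=\max(x,0)$. Since $D_+\le(D-\mu)_++\mu$ and $D-\mu$ is
conditionally centered,
\[
  \E\{D_+\mid\F_\ell\}\le\tfrac12\,\E\big\{|D-\mu|\bigm|\F_\ell\big\}+\mu
  \le\tfrac12\sqrt N+\mu.
\]
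Sum this over $C\in T_n\cap\A_\ell$, extend the sum of the terms $\mu$ to all of
$\A_\ell$, and take expectations. As $\E\mu=n\Delta$, Lemma \ref{lem:level} yields
\begin{equation}\label{eq:v}
  v_\ell\le\frac{u_\ell}{2}+\frac{B}{2^{\ell+1}}.
\end{equation}

By \eqref{eq:u} and \eqref{eq:v}, every finite sum $s=v_k+\dots+v_m$ satisfies
\[
  s\le\frac{u_k}{2}+\frac{s}{\sqrt2}+\frac{B}{2^k},
\]
whence $s\le2u_k+4B/2^k$. Finally, $u_k\le\sqrt{2^k/n}$ by \eqref{eq:moments} and
Lemma \ref{lem:level}.
\end{proof}

To finish, choose the integer $k\ge0$ with $2^k\le(B^2n)^{1/3}<2^{k+1}$. Then
$\sqrt{2^k/n}\le(B/n)^{1/3}$ and $B/2^k\le2(B/n)^{1/3}$, so Propositions
\ref{prop:I} and \ref{prop:II} give
\begin{equation}\label{eq:final}
  \E\bigg\{\int_0^1|f_n-f|\bigg\}
  \le(8\gamma+14)\sqrt{\frac{2^k}{n}}+\frac{5B}{2^k}
  \le(8\gamma+24)\bigg(\frac Bn\bigg)^{1/3}.
\end{equation}
This proves Theorem \ref{thm:main}.\qed

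\section{Conclusion}

The first inequality in \eqref{eq:final} holds for every $k$. Up to constants, it is
the usual bound for a regular histogram with $2^k$ bins, so the cellular estimate
meets all of these bounds at once. Moreover, $B$ enters only through the sums of
$\Delta(C)$ in Lemma \ref{lem:level}. For the uniform density these sums vanish, and
taking $k=0$ bounds the expected error by $(8\gamma+14)/\sqrt n$ for every
$\gamma\ge1$. This rate is given in \cite{DH} under a stronger condition on $\gamma$.

The rules of higher complexity suggested in \cite{DH} for concave densities also
compare a linear statistic of the counts with $\gamma\sqrt N$. It would be
interesting to know whether they satisfy inequalities like \eqref{eq:u} and
\eqref{eq:v}.

\section{Appendix A1: proof of Theorem \ref{thm:log}}

We apply Theorem \ref{thm:main} on intervals of geometrically growing lengths. Such
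partitions go back to Birg\'e (1987 \cite{B2}), and H\"older's inequality is used
across scales in a similar way in \cite{DR}.

For a cell $J$ with left endpoint $a$, put $b(J)=\lambda(J)f(a)$. Let $f_n^J$ be the
histogram on $J$, with heights $N(C)/(n\lambda(C))$, obtained by starting the
splitting at $J$. We claim that
\begin{equation}\label{eq:local}
  \E\bigg\{\int_J|f_n^J-f|\bigg\}
  \le\beta\bigg(\frac{b(J)p(J)}{n}\bigg)^{1/3}+\sqrt{\frac{p(J)}{n}}.
\end{equation}
Write $N,p,b$ for the values at $J$; we may assume that $p>0$. Given $N\ge1$, the
points in $J$ are an i.i.d.\ sample from the density $f/p$ on $J$, and the cellular
estimate for this sample is $(n/N)f_n^J$. Rescaled to the unit interval, this density
lies in $\M_{b/p}$. Theorem \ref{thm:main}, multiplied by $N/n$, thus gives
\[
  \E\bigg\{\int_J\Big|f_n^J-\frac{N}{np}f\Big|\;\bigg|\;N\bigg\}
  \le\frac{\beta}{n}\bigg(\frac bp\bigg)^{1/3}N^{2/3},
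\]
which is also true when $N=0$. Since $\E N^{2/3}\le(np)^{2/3}$ and
$\int_J|Nf/(np)-f|=|N/n-p|$, the claim follows from \eqref{eq:moments}.

Let $m=\lceil\log_2B\rceil$, and partition $[0,1)$ into the cells
\[
  J_j=[2^{-j-1},2^{-j})\quad(0\le j<m),\qquad J_m=[0,2^{-m}).
\]
We have $b(J_m)\le1$, and monotonicity gives $b(J_j)\le2p([2^{-j-2},2^{-j-1}))$ for
$j<m$. Hence $\sum_jb(J_j)\le3$. By \eqref{eq:local} and H\"older's inequality,
\begin{equation}\label{eq:blocks}
  \sum_{j=0}^m\E\bigg\{\int_{J_j}|f_n^{J_j}-f|\bigg\}
  \le\beta\bigg(\frac{3(m+1)}{n}\bigg)^{1/3}+\sqrt{\frac{m+1}{n}}.
\end{equation}

Let $L$ be the leftmost leaf of $T_n$. Each $J_j$ is either contained in $L$ or is a
node of $T_n$, and in the latter case $f_n=f_n^{J_j}$ on $J_j$. So
\eqref{eq:blocks} bounds the expected error outside $L$.

For the error on $L$, let $M$ be the supremum distance between the empirical and true
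distribution functions. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990
\cite{Massart}) states that $\P\{M>t\}\le2e^{-2nt^2}$ for all $t>0$, so
$\E M\le\sqrt{\pi/(2n)}$. Both $L$ and its left half $L_1$ start at $0$, and
$D(L)=2N(L_1)-N(L)$. Therefore $|N(L)/n-p(L)|\le M$ and
$|D(L)/n-\Delta(L)|\le3M$. The bound for a leaf in the proof of Proposition
\ref{prop:I} gives
\[
  \E\bigg\{\int_L|f_n-f|\bigg\}\le\E Z(L)\le7\,\E M+\frac{2\gamma}{\sqrt n}
  \le\frac{2\gamma+9}{\sqrt n}.
\]

If $m+1\le n$, the total expected error is thus at most
\[
  \big(3^{1/3}\beta+2\gamma+10\big)\bigg(\frac{m+1}{n}\bigg)^{1/3}
  \le2\beta\bigg(\frac{m+1}{n}\bigg)^{1/3},
\]
because $2\gamma+10\le\beta/2$. If $m+1>n$, the last bound holds because the error
never exceeds $2$. It remains to note that $m+1\le\log_2(4B)\le2\log_2(1+B)$ and
$2^{4/3}<3$.\qed

\section{Appendix A2: proof of Remark \ref{rem:small}}

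Let $0<\gamma<1$. Empty cells are not split, and a cell with one point is split only
if the point lies in its left half. Almost surely the data are distinct and none is a
dyadic rational, so $T_n$ is still finite.

The only other use of $\gamma\ge1$ in the proof of Theorem \ref{thm:main} was in
\eqref{eq:u}. To replace it, fix $C\in\A_\ell$ with $p>0$ and condition on $\F_\ell$.
The $N$ signs that make up $D$ can be generated from fair signs by turning each $-1$
into $+1$, independently, with probability $\Delta/p$. Thus $D$ is distributed as
$S+R$, where $S$ is symmetric and $R\ge0$ has mean $\mu$. If $S+R>\gamma\sqrt N$, then
$S>0$ or $R>\gamma\sqrt N$. By Markov's inequality,
\[
  \sqrt N\;\P\big\{D>\gamma\sqrt N\bigm|\F_\ell\big\}\le\frac{\sqrt N}{2}+\frac\mu\gamma.
\]
Summing over $C\in T_n\cap\A_\ell$ as in the proof of \eqref{eq:v}, we obtain
\[
  u_{\ell+1}\le\frac{\sqrt2}{n}\,\E\bigg\{\sum_{C\in\I_\ell}\sqrt{N(C)}\bigg\}
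  \le\sqrt2\,w_\ell,
  \qquad\text{where}\quad
  w_\ell=\frac{u_\ell}{2}+\frac{B/\gamma}{2^{\ell+1}}.
\]
So \eqref{eq:u} and \eqref{eq:v} hold with $w_\ell$ and $B/\gamma$ in place of
$v_\ell$ and $B$. The original inequality \eqref{eq:v} shows that $v_\ell\le w_\ell$,
and the same summation as before gives
\[
  \mathrm{(II)}\le\sum_{\ell\ge k}w_\ell\le2\sqrt{\frac{2^k}{n}}+\frac{4B}{\gamma2^k}.
\]
With Proposition \ref{prop:I} and the same choice of $k$, this proves Theorem
\ref{thm:main} with $\beta=8\gamma+16+8/\gamma$. We still have
$2\gamma+10\le\beta/2$, so Appendix A1 applies unchanged.\qed

\begin{thebibliography}{9}

\bibitem{BD}
G.~Biau and L.~Devroye.
Cellular tree classifiers.
\emph{Electronic Journal of Statistics}, 7:1875--1912, 2013.

\bibitem{B1}
L.~Birg\'e.
Estimating a density under order restrictions: nonasymptotic minimax risk.
\emph{Annals of Statistics}, 15(3):995--1012, 1987.

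\bibitem{B2}
L.~Birg\'e.
On the risk of histograms for estimating decreasing densities.
\emph{Annals of Statistics}, 15(3):1013--1022, 1987.

\bibitem{DH}
L.~Devroye and J.~Hamdan.
Density estimation using cellular binary trees and an application to monotone
densities.
arXiv:2203.08006, 2022 (revised version).

\bibitem{DR}
L.~Devroye and T.~Reddad.
Discrete minimax estimation with trees.
\emph{Electronic Journal of Statistics}, 13, 2019. arXiv:1812.06063.

\bibitem{DJKP}
D.~L. Donoho, I.~M. Johnstone, G.~Kerkyacharian and D.~Picard.
Density estimation by wavelet thresholding.
\emph{Annals of Statistics}, 24:508--539, 1996.

\bibitem{Massart}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18(3):1269--1283, 1990.

\end{thebibliography}

\end{document}
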